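# From Tensor Trains to Weighted Automata: The Cost of Weight Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The values of an $n$-state weighted automaton, or linear second-order recurrent network, on sequences of length $N$ form a tensor train of rank at most $n$. We study the converse: how many states are needed to compute a given tensor train of length $N$ and rank $R$? Storing the position in the state costs about $NR$ states, whereas counting parameters only forces about $R\sqrt N$. We show that the first order of magnitude is the right one. For large input dimension, a generic train needs between $(N-1)R/3$ and $1+NR/2$ states, and it needs at least $(N-2)R/20$ states even to be a limit of automata. We then show that tensors of CP rank $R$ behave differently. Generically they also need $(N-1)R/3$ states, yet all of them are limits of automata with $R+O(N^2)$ states. The lower bounds hold in every input dimension $d\ge2$, up to a factor $O(1+\log_d(NR))$.

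## 1 Introduction

Recurrent models apply the same transition at every position of a sequence, which is what allows them to process inputs of any length. Tensor trains (TT) (Oseledets, 2011) also read their input from left to right, but they have separate parameters at each position. They are often used in place of recurrent models, both in the study of expressive power (Khrulkov et al., 2018, 2019) and in learning algorithms.

Li, Precup and Rabusseau (2020) make this relation precise for weighted finite automata (WFA) and the equivalent linear second-order recurrent neural networks (2-RNN). They show that the Hankel tensor $\mathcal H^{(N)}$ of an $n$-state automaton, which collects its values on sequences of length $N$, has TT rank at most $n$. Their most scalable learning methods therefore estimate $\mathcal H^{(N)}$ by optimizing over all trains of a given rank, without tying the cores together.

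In this work, we ask how much larger this relaxed class is. *How many states does an automaton need for its Hankel tensor to equal a given train of length $N$ and rank $R$?* The automaton may behave arbitrarily on all other lengths, so the answer cannot be read from the rank of a known Hankel matrix.

There are two natural guesses. An automaton can keep the position in its state, which takes about $NR$ states and leaves almost all transition weights equal to zero. On the other hand, with inputs in $\mathbb R^d$ the train has about $dNR^2$ parameters and the automaton about $dn^2$, so $n\approx R\sqrt N$ might suffice. We prove that keeping the position is essentially optimal. For large $d$, the shared model needs on the order of $N$ times *more* parameters than the unshared model it reproduces.

A learning algorithm only has to drive the error to zero, so we also allow limits of automata. Here the answer depends on the structure of the cores. For generic cores, limits save at most a constant factor. For diagonal cores, which correspond to CP decompositions, they can remove the factor $N$ altogether.

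**Summary of contributions.** For $d\ge NR^2$, our bounds on the number of states are as follows.

| Target | Computed exactly | Computed in the limit |
|---|---|---|
| Generic train of rank $R$ | from $(N-1)R/3$ to $1+NR/2$ | from $(N-2)R/20$ to $1+NR/2$ |
| Generic CP decomposition of rank $R$ | from $(N-1)R/3$ to $1+NR/2$ | from $R$ to $R+N(N+2)/8$ |

Section 3 treats *exact computation*. For generic trains of odd length, it also shows that the optimum is exactly $1+(N-1)R/2$ among automata having an invertible transition matrix. Section 4 treats *limits*. Section 5 extends the lower bounds to *every input dimension*. For trains, they remain tight up to a constant when $d$ is at least a fixed positive power of $NR$, and up to a logarithmic factor when $d$ is fixed.

**Related work.** In physics, weight sharing corresponds to site-independent matrix product states, where the position-keeping construction appears in Pérez-García et al. (2007). The cost of site independence has mostly been studied for the W state, which has TT rank two, under periodic boundary conditions (Michałek and Shitov, 2019; Klimov et al., 2023). Sets of site-independent states are known not to be closed in general (Czapliński et al., 2019; Barthel et al., 2022). Navascués and Vértesi (2018) obtain lower bounds on the bond dimension from polynomial identities of matrices. Since $n\times n$ matrices satisfy no identity of degree below $2n$, such identities cannot certify more than $N/2+1$ states, whatever the rank. Together with parameter counting, this gives bounds of order $N+R\sqrt N$. We know of no earlier lower bound proportional to the product $NR$.

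The unweighted analogue of our question for a single word is automatic complexity (Shallit and Wang, 2001). Our exact upper bound is a block version of Hyde's construction for that problem (Hyde and Kjos-Hanssen, 2014).

The other proofs borrow from several areas. The subspaces used in Section 3.2 are those of the Harder–Narasimhan filtration of a vector space with marked subspaces (Faltings and Wüstholz, 1994), the linear analogue of a principal partition (Fujishige, 2005). Splitting a matrix product into odd and even factors is due to Nisan and Wigderson (1996), and related rank methods for matrix products and powers are studied by Gesmundo and Landsberg (2017). Lemma 2 was suggested by a theorem of Raz and Spieker (1995): the matrix recording whether two permutations of $k$ points multiply to a single cycle has rank $2^{O(k)}$. Section 4.2 uses a monomial degeneration in the sense of Strassen (1987). It isolates paths by convexity, as do constructions of graphs with unique shortest paths (Coppersmith and Elkin, 2006).

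## 2 Preliminaries

In this section, we recall the two models and define the quantities under study. We write $[k]=\{1,\dots,k\}$ and denote canonical basis vectors by $\mathbf e_i$. Throughout, $d,N\ge2$. We work over $\mathbb R$, and the proofs are the same over $\mathbb C$.

A property holds for *generic* parameters if it holds outside the zero set of a nonzero polynomial. It then holds with probability one for parameters drawn from any density.

### 2.1 Tensor Trains and CP Decompositions

We identify a tensor $\mathcal T\in(\mathbb R^d)^{\otimes N}$ with a multilinear form in $N$ inputs. A *train of length $N$ and rank $R$* is a decomposition

$$\mathcal T(\mathbf x_1,\dots,\mathbf x_N)=\mathbf G_1(\mathbf x_1)\mathbf G_2(\mathbf x_2)\cdots\mathbf G_N(\mathbf x_N).$$

The *cores* $\mathbf G_t$ are linear maps on $\mathbb R^d$. Their values have size $1\times R$ for $t=1$, size $R\times1$ for $t=N$, and size $R\times R$ otherwise.

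A *CP decomposition of rank $R$* has the form

$$\mathcal T(\mathbf x_1,\dots,\mathbf x_N)=\sum_{j=1}^R\prod_{t=1}^N\langle\mathbf a_{j,t},\mathbf x_t\rangle. \tag{1}$$

It is a train of rank $R$ whose inner cores are diagonal.

**Definition 1.** A train is *free* if the entries of $\mathbf G_1(\mathbf x),\dots,\mathbf G_N(\mathbf x)$ are linearly independent linear forms in $\mathbf x$. It is *addressable* if $\mathbf G_1$ and $\mathbf G_N$ are surjective and there are inputs $\mathbf z_2,\dots,\mathbf z_{N-1}$ such that, for $2\le s,t\le N-1$,

$$\mathbf G_t(\mathbf z_t)=\mathbf I_R\qquad\text{and}\qquad\mathbf G_s(\mathbf z_t)=\mathbf 0\ \text{ if }s\ne t.$$

In a free train, a single input can give all the cores any prescribed values, so free trains are addressable. A CP decomposition is addressable when its $NR$ vectors are linearly independent. Section 5 reduces generic decompositions to these cases.

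### 2.2 Weighted Automata and Hankel Tensors

An *automaton with $n$ states* is a triple $(\boldsymbol\alpha,\mathbf A,\boldsymbol\omega)$, where $\boldsymbol\alpha,\boldsymbol\omega\in\mathbb R^n$ and $\mathbf A:\mathbb R^d\to\mathbb R^{n\times n}$ is linear. Its Hankel tensor of order $N$ is

$$\mathcal H^{(N)}(\mathbf x_1,\dots,\mathbf x_N)=\boldsymbol\alpha^\top\mathbf A(\mathbf x_1)\cdots\mathbf A(\mathbf x_N)\,\boldsymbol\omega.$$

This is a linear 2-RNN with $n$ hidden units. On canonical basis vectors, it is the WFA over $[d]$ with transition matrices $\mathbf A(\mathbf e_\sigma)$. We say that it *computes* $\mathcal T$ if $\mathcal H^{(N)}=\mathcal T$.

**Definition 2.** The *state complexity* $\mathrm s(\mathcal T)$ is the least number of states of an automaton computing $\mathcal T$. The *border state complexity* $\underline{\mathrm s}(\mathcal T)$ is the least $n$ such that $\mathcal T$ is a limit of tensors computed by $n$-state automata.

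Clearly $\underline{\mathrm s}(\mathcal T)\le\mathrm s(\mathcal T)$. Fixing the last input to a vector $\mathbf x$ increases neither quantity, since this operation is continuous and amounts to replacing $\boldsymbol\omega$ by $\mathbf A(\mathbf x)\boldsymbol\omega$.

## 3 Computing Tensor Trains Exactly

In this section, we first show that each state can serve two positions of a train. We then show that, on average, it cannot serve more than three.

### 3.1 Folding a Tensor Train

The automaton below walks out along a path, takes a loop, and walks back. A parity argument leaves it only one route of length $N$.

**Theorem 1.** *Every train $\mathcal T$ of length $N$ and rank $R$ satisfies $\mathrm s(\mathcal T)\le1+\lfloor N/2\rfloor R$.*

*Proof.* Let $m=\lfloor N/2\rfloor$ and $r=2m+1-N\in\{0,1\}$. Divide the states into groups $0,\dots,m$, where group $0$ has one state and the others have $R$ states. If $N$ is even, make $\mathbf G_N$ square by appending zero columns. The nonzero blocks of $\mathbf A$ are

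$$\mathbf A_{j-1,j}=\mathbf G_j\ \ (1\le j\le m),\qquad\mathbf A_{m,m}=\mathbf G_{m+1},\qquad\mathbf A_{j,j-1}=\mathbf G_{2m+2-j}\ \ (r<j\le m).$$

Let $\boldsymbol\alpha$ select the state of group $0$, and let $\boldsymbol\omega$ select the first state of group $r$.

Since $N-r$ is odd, a walk of length $N$ from group $0$ to group $r$ must use the loop at $m$. This takes at least $m+1+(m-r)=N$ steps. The walk is therefore unique, and it reads $\mathbf G_1,\dots,\mathbf G_N$ in order. ∎

### 3.2 A Lower Bound for Arbitrary Automata

A general automaton need not have any block structure, and it may rely on cancellations. We first locate the hidden state of the train inside the hidden state of the automaton. Let $V=\mathbb R^{1\times n}$, and let $W_t\subseteq V$ be the span of all vectors $\boldsymbol\alpha^\top\mathbf A(\mathbf x_1)\cdots\mathbf A(\mathbf x_t)$.

**Lemma 1.** *Suppose that the automaton computes an addressable train. For each $t\in[N-1]$, there is a surjective linear map $\phi_t:W_t\to\mathbb R^{1\times R}$ such that*

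$$\phi_t\big(\boldsymbol\alpha^\top\mathbf A(\mathbf x_1)\cdots\mathbf A(\mathbf x_t)\big)=\mathbf G_1(\mathbf x_1)\cdots\mathbf G_t(\mathbf x_t).$$

*Consequently, for $2\le t\le N-1$ and $\mathbf v\in W_{t-1}$,*

$$\phi_t(\mathbf v\mathbf A(\mathbf x))=\phi_{t-1}(\mathbf v)\,\mathbf G_t(\mathbf x). \tag{2}$$

*Proof.* Choose $\mathbf y_j$ with $\mathbf G_N(\mathbf y_j)=\mathbf e_j$, and define

$$\phi_t(\mathbf v)_j=\mathbf v\,\mathbf A(\mathbf z_{t+1})\cdots\mathbf A(\mathbf z_{N-1})\mathbf A(\mathbf y_j)\,\boldsymbol\omega.$$

The first identity holds because the automaton computes the train. Taking $\mathbf x_s=\mathbf z_s$ for $2\le s\le t$ and letting $\mathbf x_1$ vary shows that $\phi_t$ is surjective. Equation (2) holds on the vectors spanning $W_{t-1}$, hence on all of $W_{t-1}$. ∎

Let $K_t\subseteq W_t$ be the kernel of $\phi_t$. The quotients $W_t/K_t$ have dimension $R$, and we must limit the extent to which they can share the space $V$. The idea is that the input $\mathbf z_t$ carries the $(t-1)$th quotient onto the next one while sending the other spaces $W_{s-1}$ into kernels. Directions used at many positions are thus pushed into more and more kernels, of which there are only $N-1$.

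**Theorem 2.** *Every addressable train $\mathcal T$ of length $N$ and rank $R$ satisfies $\mathrm s(\mathcal T)\ge(N-1)R/3$.*

*Proof.* Consider an $n$-state automaton computing $\mathcal T$, and let $m=N-1$. For a subspace $U\subseteq V$, define

$$w(U)=\sum_{t=1}^m\dim(U\cap W_t),\qquad\kappa(U)=\sum_{t=1}^m\dim(U\cap K_t),\qquad\mu_t(U)=\dim\phi_t(U\cap W_t).$$

Put $\mu=\sum_t\mu_t$. Then $\mu=w-\kappa$ and $\mu(V)=mR$.

For $c\in\mathbb R$, let $P_c$ be a subspace maximizing $w(U)-c\dim U$, and let $Q_c$ be one maximizing $\kappa(U)-c\dim U$. In both cases, choose a maximizer of largest dimension. Each maximum is the upper envelope of finitely many affine functions of $c$, so the choices can be made piecewise constant with finitely many pieces.

We have $P_c=Q_c=V$ for $c\le0$, and $P_c=Q_c=0$ for $c>m$. Away from their breakpoints, the two envelopes have slopes $-\dim P_c$ and $-\dim Q_c$. Integrating these slopes gives

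$$\int_0^\infty\dim P_c\,dc=w(V),\qquad\int_0^\infty\dim Q_c\,dc=\kappa(V). \tag{3}$$

We will bound the quantity

$$J=\int_0^\infty\big(\mu(P_c)-\mu(Q_c)\big)\,dc$$

from above and from below.

*Step 1: $P_{c+2}\,\mathbf A(\mathbf z_t)\subseteq Q_c$ for all $c$ and all $2\le t\le m$.* Write $P=P_{c+2}$, $Q=Q_c$ and $\mathbf B=\mathbf A(\mathbf z_t)$, and set

$$P'=\{\mathbf v\in P:\mathbf v\mathbf B\in Q\},\qquad Q'=Q+P\mathbf B.$$

Multiplication by $\mathbf B$ induces an isomorphism $P/P'\to Q'/Q$. Let $\delta$ be the dimension of these quotients.

For $s\in\{2,\dots,m\}\setminus\{t\}$, Eq. (2) gives $W_{s-1}\mathbf B\subseteq K_s$. Hence $\mathbf B$ induces an injection

$$(P\cap W_{s-1})/(P'\cap W_{s-1})\ \longrightarrow\ (Q'\cap K_s)/(Q\cap K_s).$$

As $s$ varies, the spaces on the left account for all terms of $w(P)-w(P')$ except those of $W_{t-1}$ and $W_m$. Each of these two terms is at most $\delta$. Since all terms of $\kappa(Q')-\kappa(Q)$ are nonnegative,

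$$\kappa(Q')-\kappa(Q)\ \ge\ w(P)-w(P')-2\delta\ \ge\ (c+2)\delta-2\delta\ =\ c\delta,$$

where the second inequality uses the optimality of $P$. Thus $Q'$ also maximizes $\kappa(U)-c\dim U$. It contains $Q$, which has the largest dimension among maximizers, so $Q'=Q$.

*Step 2: $J\le3mR$.* By Eq. (2), we have $\phi_t(\mathbf v\mathbf A(\mathbf z_t))=\phi_{t-1}(\mathbf v)$ for $\mathbf v\in W_{t-1}$. Together with Step 1, this gives $\mu_t(Q_c)\ge\mu_{t-1}(P_{c+2})$ for $2\le t\le m$. Summing over $t$,

$$\mu(P_{c+2})-\mu(Q_c)\le\mu_m(P_{c+2}).$$

The right side is at most $R$, and it vanishes for $c>m-2$. Integrate over $c\ge-2$. Since $\mu(Q_c)=mR$ on $[-2,0]$, we obtain $J-2mR\le mR$.

*Step 3: $J\ge6mR-9n$.* The optimality of $P_{c+3}$ and of $Q_c$ gives

$$\begin{aligned}w(P_{c+3})-w(Q_c)&\ge(c+3)(\dim P_{c+3}-\dim Q_c),\\ \kappa(P_{c+3})-\kappa(Q_c)&\le c\,(\dim P_{c+3}-\dim Q_c).\end{aligned}$$

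Subtracting the second inequality from the first,

$$\mu(P_{c+3})-\mu(Q_c)\ge3(\dim P_{c+3}-\dim Q_c).$$

Integrate over $c\ge-3$. Using Eq. (3) and the fact that $Q_c=V$ on $[-3,0]$, we obtain

$$J-3mR\ \ge\ 3\big(w(V)-\kappa(V)-3n\big)=3mR-9n.$$

Steps 2 and 3 together yield $n\ge mR/3$. ∎

### 3.3 The Optimal Constant for Nonsingular Automata

Call an automaton *nonsingular* if $\mathbf A(\mathbf x)$ is invertible for some $\mathbf x$. Within this class, folding cannot be improved when $N$ is odd.

**Proposition 1.** *A nonsingular automaton computing a free train of length $N$ and rank $R$ has at least $1+(N-1)R/2$ states. For odd $N$, this bound is attained.*

*Proof.* Let $\mathbf A(\mathbf x)$ be invertible. By freeness, there is $\mathbf y$ such that $\mathbf G_t(\mathbf y)=t\,\mathbf G_t(\mathbf x)$ for all $t\in[N]$. Put $\mathbf B_t=\mathbf A(\mathbf y-t\mathbf x)$. Extend the previous notation by $W_0=\mathbb R\boldsymbol\alpha^\top$ and $K_N=\{\mathbf v:\mathbf v\boldsymbol\omega=0\}$. These spaces have dimensions $1$ and $n-1$, since the train is nonzero.

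As $\mathbf G_t(\mathbf y-t\mathbf x)=\mathbf 0$, we have $W_{t-1}\mathbf B_t\subseteq K_t$ for every $t\in[N]$. The left kernel of $\mathbf B_t$ thus has dimension at least $\dim W_{t-1}-\dim K_t$. These kernels are left eigenspaces of $\mathbf A(\mathbf y)\mathbf A(\mathbf x)^{-1}$ for distinct values $t$, so their sum is direct. Therefore

$$n\ge\sum_{t=1}^N(\dim W_{t-1}-\dim K_t)=1+(N-1)R-(n-1),$$

which is the stated bound.

For odd $N$, the automaton of Theorem 1 has $1+(N-1)R/2$ states, and it remains to check that it is nonsingular. For $j=1,\dots,\lfloor N/2\rfloor$ in turn, pair the still unpaired states of group $j-1$ with distinct states of group $j$. Only states of the last group remain unpaired. The permutation swapping each pair is therefore supported on the blocks of $\mathbf A$, and by freeness its matrix equals $\mathbf A(\mathbf x)$ for some $\mathbf x$. ∎

## 4 Computing Tensor Trains in the Limit

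The proof of Theorem 2 uses exact inclusions of subspaces, which approximation destroys. In this section, we obtain a lower bound for limits by a different method. We then show that no such bound holds for CP decompositions.

### 4.1 A Lower Bound from Alternating Inputs

On the sequence $\mathbf x,\mathbf y,\mathbf x,\mathbf y,\dots$, an automaton raises one matrix to a power, while a free train still multiplies unrelated matrices. The next lemma shows that matrix powers involve few polynomials. Let

$$\Delta(n,k)=\sum_{i+j=k}\binom{n+i-1}{i}\binom nj,$$

which is the coefficient of $z^k$ in $\left(\frac{1+z}{1-z}\right)^n$.

**Lemma 2.** *There is a space $\mathcal L$ of polynomials in the entries of an $n\times n$ matrix $\mathbf Y$, with $\dim\mathcal L\le\Delta(n,k)^2$, that contains every entry of $(\mathbf X\mathbf Y)^k$ for every $\mathbf X\in\mathbb R^{n\times n}$.*

*Proof.* As formal power series,

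$$\sum_{k\ge0}z^k(\mathbf X\mathbf Y)^k=\frac{\operatorname{adj}(\mathbf I-z\mathbf X\mathbf Y)}{\det(\mathbf I-z\mathbf X\mathbf Y)}.$$

Each entry of the adjugate is, up to sign, a minor of $\mathbf I-z\mathbf X\mathbf Y$. By multilinearity in the columns, its coefficient of $z^j$ is a linear combination of $j\times j$ minors of $\mathbf X\mathbf Y$. By the Cauchy–Binet formula, this coefficient lies in the span $\mathcal E_j$ of the $j\times j$ minors of $\mathbf Y$. We have $\dim\mathcal E_j\le\binom nj^2$.

The coefficient of $z^i$ in $1/\det(\mathbf I-z\mathbf M)$ is the complete symmetric polynomial of degree $i$ in the eigenvalues of $\mathbf M$. This is the trace of the symmetric power $\operatorname{Sym}^i\mathbf M$. Since $\operatorname{Sym}^i(\mathbf X\mathbf Y)=\operatorname{Sym}^i\mathbf X\,\operatorname{Sym}^i\mathbf Y$, for $\mathbf M=\mathbf X\mathbf Y$ the coefficient lies in the span $\mathcal S_i$ of the entries of $\operatorname{Sym}^i\mathbf Y$. We have $\dim\mathcal S_i\le\binom{n+i-1}i^2$.

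Let $\mathcal L$ be the span of the products $\mathcal S_i\mathcal E_j$ with $i+j=k$. It does not depend on $\mathbf X$, and

$$\dim\mathcal L\le\sum_{i+j=k}\binom{n+i-1}i^2\binom nj^2\le\Delta(n,k)^2.\qquad∎$$

For $n\ge k$, the dimension of $\mathcal L$ is at most $(Cn/k)^{2k}$ for an absolute constant $C$. The space of all forms of degree $k$ in $\mathbf Y$ has dimension at least $(n/\sqrt k)^{2k}$. This difference is what takes the next bound from $R\sqrt N$ to $NR$.

**Theorem 3.** *Every free train $\mathcal T$ of length $N$ and rank $R$ satisfies $\underline{\mathrm s}(\mathcal T)\ge(N-2)R/20$.*

*Proof.* Let $n=\underline{\mathrm s}(\mathcal T)$, and assume $N\ge3$, as the claim is otherwise trivial.

Suppose first that $R\ge2$, and let $k=\lfloor(N-1)/2\rfloor$. If $N$ is even, fix the last input so that $\mathbf G_N$ takes the value $\mathbf e_1$. This replaces $\mathbf G_{N-1}$ by its first column and leaves a free train of length $2k+1$, which is still a limit of $n$-state automata. It thus suffices to prove $n\ge kR/10$ for trains of length $2k+1$.

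For any tensor $\mathcal U$ of order $2k+1$, define

$$p_{\mathcal U}(\mathbf x,\mathbf y)=\mathcal U(\mathbf x,\mathbf y,\mathbf x,\dots,\mathbf y,\mathbf x).$$

Arrange the coefficients of this polynomial in a matrix, with rows indexed by monomials in $\mathbf x$ and columns by monomials in $\mathbf y$. Let $\rho(\mathcal U)$ be the rank of this matrix. Equivalently, $\rho(\mathcal U)$ is the dimension of the span of the polynomials $p_{\mathcal U}(\mathbf x,\cdot)$ as $\mathbf x$ varies, so it does not depend on the coordinates chosen on $\mathbb R^d$.

If an $n$-state automaton computes $\mathcal U$, then

$$p_{\mathcal U}(\mathbf x,\mathbf y)=\boldsymbol\alpha^\top\big(\mathbf A(\mathbf x)\mathbf A(\mathbf y)\big)^k\mathbf A(\mathbf x)\boldsymbol\omega.$$

Substituting $\mathbf Y=\mathbf A(\mathbf y)$ in Lemma 2 gives $\rho(\mathcal U)\le\Delta(n,k)^2$. The coefficient matrix is linear in $\mathcal U$, and matrices of bounded rank form a closed set. Hence $\rho(\mathcal T)\le\Delta(n,k)^2$ as well.

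On the other hand,

$$p_{\mathcal T}(\mathbf x,\mathbf y)=\sum_{i_1,\dots,i_{2k}\in[R]}\mathbf G_1(\mathbf x)_{i_1}\mathbf G_2(\mathbf y)_{i_1i_2}\mathbf G_3(\mathbf x)_{i_2i_3}\cdots\mathbf G_{2k}(\mathbf y)_{i_{2k-1}i_{2k}}\mathbf G_{2k+1}(\mathbf x)_{i_{2k}}.$$

By freeness, we may take the entries of the cores to be distinct coordinates. Each term is then a monomial in $\mathbf x$ times a monomial in $\mathbf y$, and either monomial determines all of $i_1,\dots,i_{2k}$. The nonzero part of the coefficient matrix is therefore a permutation matrix, and $\rho(\mathcal T)=R^{2k}$.

It follows that $R^k\le\Delta(n,k)$. The generating series of $\Delta(n,k)$ has nonnegative coefficients, so

$$(Rz)^k\le\left(\frac{1+z}{1-z}\right)^n\qquad\text{for }0<z<1.$$

Take $z=8/(5R)\le4/5$. By convexity, $\ln\frac{1+z}{1-z}\le\frac{5z}4\ln9=\frac{2\ln9}R$. Therefore

$$n\ge\frac{\ln(8/5)}{2\ln9}\,kR\ge\frac{kR}{10}.$$

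For $R=1$, we use the theorem of Amitsur and Levitzki (1950): if $N\ge2n$, then any $n\times n$ matrices satisfy

$$\sum_{\sigma\in S_N}\operatorname{sgn}(\sigma)\,\mathbf M_{\sigma(1)}\cdots\mathbf M_{\sigma(N)}=\mathbf 0.$$

Choose $\mathbf z_1,\dots,\mathbf z_N$ with $\mathbf G_t(\mathbf z_t)=1$ and $\mathbf G_s(\mathbf z_t)=0$ for $s\ne t$. Then $\sum_\sigma\operatorname{sgn}(\sigma)\,\mathcal T(\mathbf z_{\sigma(1)},\dots,\mathbf z_{\sigma(N)})=1$. If $N\ge2n$, this sum vanishes for all $n$-state automata and their limits. Hence $n>N/2$. ∎

Both cases of the proof apply to every entry of the matrix product. Theorem 3 therefore also holds for the larger class of models $\operatorname{Tr}(\boldsymbol\Omega\,\mathbf A(\mathbf x_1)\cdots\mathbf A(\mathbf x_N))$ with an arbitrary boundary matrix $\boldsymbol\Omega$, studied by Navascués and Vértesi (2018).

### 4.2 Approximating CP Decompositions

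One might expect Theorem 3 to hold for all addressable trains, as Theorem 2 does. We now show that it does not.

We place the states on a line and assign a path to each term of Eq. (1). The paths are translates of one parabola, so they overlap heavily and create many unwanted routes. We then scale the weights so that a transition is penalized whenever it is taken at the wrong time.

**Theorem 4.** *If $\mathcal T$ has order $N$ and a CP decomposition of rank $R$, then $\underline{\mathrm s}(\mathcal T)\le R+N(N+2)/8$.*

*Proof.* Let $m=\lfloor N/2\rfloor$. For $0\le t\le N$, set

$$\delta_t=t-\lceil N/2\rceil,\qquad\tau_t=\frac{\delta_t(\delta_t+1)}2.$$

Then $\tau_t-\tau_{t-1}=\delta_t$ and $0\le\tau_t\le m(m+1)/2$. Take $[n]$ as the set of states, where

$$n=R+\frac{m(m+1)}2\le R+\frac{N(N+2)}8.$$

For $j\in[R]$ and $t\in[N]$, transition $(j,t)$ goes from $u=j+\tau_{t-1}$ to $v=j+\tau_t$. The pair $(u,v)$ determines $(j,t)$, because $v-u=\delta_t$.

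For $0\le s\le N$, define a potential on the states by

$$\pi_s(v)=4^v\sum_{i=1}^s2^{-\delta_i^2},$$

so that $\pi_0=0$. For the transition $(j,t)$ from $u$ to $v$ and for $s\in[N]$, let $\gamma_{j,t}(s)=\pi_s(v)-\pi_{s-1}(u)$. For $s<N$,

$$\gamma_{j,t}(s+1)-\gamma_{j,t}(s)=4^{u+\delta_t}\,2^{-(\delta_s+1)^2}-4^u\,2^{-\delta_s^2}=4^u\,2^{-\delta_s^2}\big(2^{2(t-s)-1}-1\big).$$

This difference is positive for $s<t$ and negative for $s\ge t$. Thus $\gamma_{j,t}$ has a unique maximum, at $s=t$.

Given $\varepsilon>0$, assign to transition $(j,t)$ the weight $\varepsilon^{\gamma_{j,t}(t)}\langle\mathbf a_{j,t},\mathbf x\rangle$. For each $j\in[R]$, give the state $j+\tau_0$ initial weight $1$, and give the state $v=j+\tau_N$ final weight $\varepsilon^{-\pi_N(v)}$. All other weights are zero.

Consider a path $v_0,\dots,v_N$ from an initial state to a final state, and let $(j_s,t_s)$ be its $s$th transition. The sum $\sum_s\gamma_{j_s,t_s}(s)$ telescopes to $\pi_N(v_N)$. The path therefore contributes

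$$\varepsilon^E\prod_{s=1}^N\langle\mathbf a_{j_s,t_s},\mathbf x_s\rangle,\qquad\text{where}\quad E=\sum_{s=1}^N\big(\gamma_{j_s,t_s}(t_s)-\gamma_{j_s,t_s}(s)\big).$$

We have $E\ge0$, with equality exactly when $t_s=s$ for all $s$. In that case $v_s=j_s+\tau_s=j_{s+1}+\tau_s$ for $1\le s<N$, so all the $j_s$ are equal. There are exactly $R$ such paths, and they contribute the terms of Eq. (1). The finitely many other contributions vanish as $\varepsilon\to0$. ∎

As an illustration, take $N=3$ and $R=2$. The path $2\to1\to1\to2$ has exponents $2,4,26$ and final exponent $-32$. The path $3\to2\to2\to3$ has exponents $8,16,104$ and final exponent $-128$. The unwanted route $3\to2\to1\to2$ is suppressed by a factor $\varepsilon^4$.

When the vectors $\mathbf a_{j,t}$ are linearly independent, the first matricization of $\mathcal T$ has rank $R$, which forces $\underline{\mathrm s}(\mathcal T)\ge R$. If moreover $R/N^2\to\infty$, then $\underline{\mathrm s}(\mathcal T)=(1+o(1))R$, while $\mathrm s(\mathcal T)\ge(N-1)R/3$.

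This saving requires large weights. If automata with fewer than $\mathrm s(\mathcal T)$ states approach $\mathcal T$, their weights must be unbounded, since a convergent subsequence would otherwise compute $\mathcal T$ exactly.

## 5 Generic Tensors in Any Input Dimension

Definition 1 requires a large input dimension. In this section, we remove this requirement by treating several consecutive inputs as one.

Let $\ell\ge1$ and $q=\lfloor N/\ell\rfloor\ge2$. Fix the last $N-q\ell$ inputs of $\mathcal T$ to $\mathbf e_1$, and group the others into $q$ blocks of length $\ell$. This gives a tensor $\mathcal T^{[\ell]}$ of order $q$ with inputs in $\mathbb R^{d^\ell}$. A train for $\mathcal T$ gives a *grouped train* of the same rank for $\mathcal T^{[\ell]}$. Its cores are the products of the cores in each block, with the fixed inputs absorbed into the last one.

Similarly, an automaton for $\mathcal T$ gives an automaton for $\mathcal T^{[\ell]}$ with the same states. Its transition map sends $\mathbf x_1\otimes\cdots\otimes\mathbf x_\ell$ to $\mathbf A(\mathbf x_1)\cdots\mathbf A(\mathbf x_\ell)$, and its final vector is $\mathbf A(\mathbf e_1)^{N-q\ell}\boldsymbol\omega$. Since grouping is continuous,

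$$\mathrm s(\mathcal T)\ge\mathrm s(\mathcal T^{[\ell]})\qquad\text{and}\qquad\underline{\mathrm s}(\mathcal T)\ge\underline{\mathrm s}(\mathcal T^{[\ell]}). \tag{4}$$

We can now answer the question of the introduction.

**Theorem 5.** *Let $\ell=1$ if $d\ge NR^2$, and let $\ell=2\lceil\log_dR\rceil+\lceil\log_dN\rceil$ otherwise. A train $\mathcal T$ of length $N$ and rank $R$ with generic cores satisfies*

$$\frac{(\lfloor N/\ell\rfloor-1)R}3\le\mathrm s(\mathcal T)\le1+\lfloor N/2\rfloor R\qquad\text{and}\qquad\underline{\mathrm s}(\mathcal T)\ge\frac{(\lfloor N/\ell\rfloor-2)R}{20}.$$

*Proof.* The upper bound is Theorem 1. The lower bounds are trivial unless $q=\lfloor N/\ell\rfloor\ge2$. By Eq. (4) and Theorems 2 and 3, it then suffices to show that the grouped train is free for generic cores.

Freeness says that a certain matrix, whose entries are polynomials in the entries of the cores, has full row rank. It is therefore enough to find one choice of cores for which it holds. If $d\ge NR^2$, take the entries of the cores to be distinct coordinates.

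Otherwise, let $\lambda=\lceil\log_dR\rceil$ and $\nu=\lceil\log_dN\rceil\ge1$. Choose distinct words $u_1,\dots,u_R\in[d]^\lambda$ and distinct words $v_1,\dots,v_q\in[d]^\nu$. Write $u[p]$ for the $p$th letter of a word $u$, and $x_\sigma$ for coordinate $\sigma$ of the input. Block $s$ consists of the following $R\times R$ cores, in order:

1. the cores $\operatorname{diag}(x_{u_1[p]},\dots,x_{u_R[p]})$ for $p=1,\dots,\lambda$;
2. the core $x_{v_s[1]}\mathbf 1\mathbf 1^\top$, where $\mathbf 1$ is the all-ones vector, followed by $x_{v_s[p]}\mathbf I_R$ for $p=2,\dots,\nu$;
3. the $\lambda$ cores of item 1 again.

The product of these cores equals $\mathbf e_i\mathbf e_j^\top$ on the word $u_iv_su_j$, and it is zero on all words not of this form. Thus entry $(i,j)$ of the $s$th grouped core is the coordinate of $\mathbb R^{d^\ell}$ indexed by $u_iv_su_j$. These coordinates are distinct for distinct triples $(i,s,j)$.

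Set the remaining $N-q\ell$ cores to $x_1\mathbf I_R$. Finally, keep only the first row of the first core and the first column of the $N$th core. The resulting grouped train is free. ∎

In particular, whenever $N\ge6\ell$,

$$\frac{NR}{40\ell}\le\underline{\mathrm s}(\mathcal T)\le\mathrm s(\mathcal T)\le1+\frac{NR}2.$$

If $d\ge(NR)^\eta$ for a fixed $\eta>0$, then $\ell\le3+2/\eta$ and both quantities are $\Theta(NR)$. For binary inputs, both are $\Omega(NR/\log(NR))$.

The same reduction applies to CP decompositions.

**Theorem 6.** *Let $\ell=\lceil\log_d(NR)\rceil$. For generic vectors $\mathbf a_{j,t}\in\mathbb R^d$, the tensor in Eq. (1) satisfies*

$$\mathrm s(\mathcal T)\ge\frac{(\lfloor N/\ell\rfloor-1)R}3\qquad\text{and}\qquad\underline{\mathrm s}(\mathcal T)\le R+\frac{N(N+2)}8.$$

*Proof.* The second bound is Theorem 4. For the first, assume $q=\lfloor N/\ell\rfloor\ge2$. The tensor $\mathcal T^{[\ell]}$ has a CP decomposition with the $qR$ vectors

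$$\mathbf a_{j,(s-1)\ell+1}\otimes\cdots\otimes\mathbf a_{j,s\ell},\qquad j\in[R],\ s\in[q],$$

where those with $s=q$ are multiplied by $\prod_{t>q\ell}\langle\mathbf a_{j,t},\mathbf e_1\rangle$.

Since $d^\ell\ge qR$, we can make these vectors distinct canonical basis vectors, taking $\mathbf a_{j,t}=\mathbf e_1$ for $t>q\ell$. They are therefore linearly independent for generic $\mathbf a_{j,t}$. The grouped train is then addressable, and the bound follows from Theorem 2 and Eq. (4). ∎

For example, take $d=2$ and $R=N^2$. We obtain functions on binary words of length $N$ that are limits of WFA with $O(N^2)$ states, although every WFA computing them has $\Omega(N^3/\log N)$ states.

## 6 Conclusion and Future Directions

A Hankel tensor has TT rank at most the number of states. We showed that going back from a generic train to an automaton multiplies the rank by a factor proportional to the length, when the input dimension is at least a fixed positive power of $NR$. This cost persists under limits for generic cores, and it disappears for CP decompositions of large rank.

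Three gaps remain. For fixed $d$, our lower bounds lose a logarithmic factor, and we do not know whether this loss is necessary. For exact computation, the constant lies between $1/3$ and $1/2$, and Proposition 1 settles it only for nonsingular automata. Lastly, Theorem 3 excludes arbitrarily accurate approximation but gives no bound at a fixed relative error. Such a bound would show how far these results carry over to learning from noisy data.
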